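# How Many Bits Does Model-Parallel PCA Need? A Tight Trade-off Between Communication and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

In model-parallel Principal Component Analysis (PCA), each of $K$ workers can multiply by a $d\times d$ covariance matrix, and worker $k$ must output the $k$th eigenvector. Parallel deflation and EigenGame coordinate the workers by repeatedly exchanging $d$-dimensional vectors. We ask how much of this traffic is necessary. With shared randomness, we give a three-round protocol whose bit cost depends on $d$ only through logarithms. We then prove a matching lower bound against arbitrary adaptive protocols. On spectra with angular spacing about $1/n$, a budget of $s$ bits per worker makes
$$\Theta\big(\min\{n,\ n\log^2(1/\varepsilon)/s\}\big)$$
matrix-vector products per worker necessary and sufficient for a small polynomial accuracy $\varepsilon$. This holds from polylogarithmic $s$ up to $s$ of order $K\log(1/\varepsilon)$. Up to logarithms, a $b$-fold speedup therefore costs $b$ bits per worker, even at constant accuracy. The lower bound comes from a martingale that tracks the resolvent of the explored part of a random unitary matrix.

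## 1 Introduction

Distributed computation saves local work at the price of communication. For data-parallel PCA this price is well understood: the machines hold different data, and communication linear in the dimension is unavoidable [4, 5].

Model-parallel PCA is different. In parallel deflation, due to Liao, Su and Kyrillidis [1], every worker already has access to the covariance matrix. A message tells its recipient nothing that it could not have computed, and serves only to save work. Nevertheless, each worker sends its current vector to all later workers, for a total of $\frac12K(K-1)d$ numbers per round. This leads to our question:

*How many bits must the workers exchange to save a given amount of computation?*

**Our approach and contributions.** We count the matrix-vector products made by each worker and the bits delivered to all workers.

- **No vector needs to be sent.** The rate of subspace iteration is attainable with $\tilde O(K^2/g)$ bits in total, where $g$ is the relative gap below the $K$th eigenvalue. A second choice of parameters trades bits for products (Theorem 1).
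- **A lower bound with advice.** We bound the probability that an adaptive algorithm finds any eigenvector of a certain random matrix, given $q$ products and $s$ bits of arbitrary advice (Theorem 2).
- **A tight trade-off.** At high accuracy the two bounds agree up to absolute constants, including their dependence on the accuracy (Theorem 3).
- **The cost of hierarchy.** On the same matrices, a protocol whose messages flow only from earlier to later workers gains at most a constant factor, however much it communicates.

### 1.1 Related Works

**Distributed approaches.** EigenGame [2], parallel deflation [1] and its extension to fine-tuning [3] all exchange iterates. The lower bounds of [4, 5] rely on the input being split among machines, so they do not apply here. We know of no earlier trade-off between bits and products for workers that share the matrix.

**Moment and filtering approaches.** The ingredients of our protocol are classical. Coppersmith's block Wiedemann algorithm [6] generates Krylov sequences independently, combines only their projections, and reconstructs a solution in a second pass. Filter diagonalization [7, 8] extracts eigenpairs from small correlation matrices. Spectrum slicing [9] treats spectral windows separately, and stochastic eigenvalue counts [10] can size the windows. Logarithmic dependence on the smallest gap appears in [11]. Our upper bound combines these ideas with a bit analysis sharp enough to meet the lower bound.

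**Query lower bounds.** Matrix-vector lower bounds for eigenvectors are known for spiked matrices [12] and Wishart matrices [13], and by reduction to block Krylov methods [14]. Dereziński, Epperly and Meyer [15] study linear systems using the fact that the unexplored part of a Haar matrix stays Haar, which we also use. These works do not treat advice. For that purpose we need the correct exponent of the success probability as a function of the number of queries. Our martingale is inspired by the random Verblunsky coefficients and Prüfer phases of [16, 17]. Those describe a single Krylov sequence, whereas we allow arbitrary queries.

## 2 Problem statement and background

Let $\Sigma\in\mathbb R^{d\times d}$ satisfy $0\preceq\Sigma\preceq I$. Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_d$ and its unit eigenvectors by $u_1,\dots,u_d$. The *angles* $\phi_1\le\dots\le\phi_d$ in $[0,\pi]$ are defined by $\lambda_k=(1+\cos\phi_k)/2$. They give the scale on which polynomials resolve the spectrum. The letters $c,C$ denote positive absolute constants.

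**Definition 1 (Protocol).** There are $K$ workers with shared randomness. Each may query $x\mapsto\Sigma x$, compute exactly at no cost, and send bit strings to other workers. A message, including any sender or round label, is appended to the recipient's *inbox*. The recipient reads its inbox in order, waiting when necessary. Its actions are measurable functions of the shared randomness, the answers to its own queries, and the bits it has read.

In a *$(q,S)$-protocol*, every worker makes at most $q$ queries and the inboxes have total length at most $S$.

As in the cost formula of [1], a broadcast is charged once per recipient.

**Definition 2 (Accuracy).** A protocol has *accuracy* $\varepsilon\in(0,1]$ on $\Sigma$ if, with probability at least $2/3$, every worker $k$ outputs a unit vector $v_k$ with $\min_\pm\|v_k\pm u_k\|\le\varepsilon$.

**Assumption 1.** The workers know a number $\gamma>0$ such that $\lambda_k-\lambda_{k+1}\ge\gamma$ for all $k\le K$.

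This gap enters our bounds only through $L=\log\frac{d}{\varepsilon\gamma}$.

## 3 The Scalar Exchange Algorithm

**Algorithm overview.** All workers know a standard Gaussian matrix $X\in\mathbb R^{d\times B}$, whose $B=O(K)$ columns are assigned to them cyclically. Suppose a polynomial $p$ suppresses all but $m$ eigenvalues. Then each surviving eigenvector is close to $p(\Sigma)$ applied to some combination of $m$ columns of $X$, so it can be described by $m$ coefficients. Worker 1 finds these coefficients from small Gram matrices that the workers compute together.

A *plan* is a list of pairs $(p_j,m_j)$, chosen independently of $X$. Here $m_j\le B$, and $p_j$ belongs to a publicly indexed family of polynomials bounded by $1$ in absolute value on $[0,1]$. Let $X_j$ consist of the first $m_j$ columns of $X$. Appendix A specifies the plan, the tolerances $\eta,\sigma$ and the rounding.

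> **Algorithm 1: Scalar Exchange**
>
> 1. Worker 1 chooses a plan and sends each $(j,m_j)$ to the owners of the columns of $X_j$.
> 2. The owners compute their columns of $G_{j,r}=X_j^\top p_j(\Sigma)^2\Sigma^rX_j$ for $r=0,1,2$, round them, and send them to worker 1. Worker 1 symmetrizes the results to obtain $\hat G_{j,r}$.
> 3. Worker 1 *accepts* $\theta\in\eta\mathbb Z\cap[0,1]$ if, for some $j$, the matrix
> $$M_j(\theta)=\hat G_{j,2}-2\theta\hat G_{j,1}+(\theta^2-9\eta^2)\hat G_{j,0}+\sigma I$$
> has a negative eigenvalue.
> 4. Let $\theta_1$ be the largest accepted value, and $\theta_{k+1}$ the largest accepted value below $\theta_k-\gamma/2$. Worker 1 sends worker $k$ an index $j$ and a rounding $\hat a$ of a unit vector $a$ with $a^\top M_j(\theta_k)a<0$.
> 5. Worker $k$ outputs the normalization of $p_j(\Sigma)X_j\hat a$.

**Communication analysis.** Lines 1, 2 and 4 form three rounds, which carry $O(\sum_jm_j^2+KB)$ numbers. One Krylov sequence per column serves all the polynomials. Each worker therefore makes $O(\max_j\deg p_j)$ queries in Lines 2 and 5.

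**Theorem 1.** *Under Assumption 1, Algorithm 1 can be run with accuracy $\varepsilon$ at each of the following costs. The parameters $g,b,\Delta$ are assumed known.*

*(i) If $\lambda_{K+1}\le(1-g)\lambda_K$ with $g\in(0,1]$, then*
$$q=O(L/g),\qquad S=O(K^2L^2/g).$$

*(ii) If $1\le b\le\min\{K,d-K\}$ and $\phi_{k+b}-\phi_k\ge\Delta>0$ for all $k\le K$, then*
$$q=O(L/\Delta),\qquad S=O\big(K(b+\log^2K)L\big).$$

When $d\gg L^2/g$, the entire protocol in (i) communicates less than one round of parallel deflation.

**Connection with parallel deflation.** Parallel deflation itself is driven by scalars. Suppose it uses power iteration and starts from $x_1,\dots,x_K$. Each step multiplies by $\Sigma$ and forms a linear combination whose coefficients are determined by inner products. By induction, after $t$ steps every iterate is a combination of the vectors $\Sigma^rx_i$ with $r\le t$. The coefficients depend only on the moments $x_i^\top\Sigma^rx_j$ with $r\le2t+1$. With shared initial vectors, exchanging these moments exactly would let each worker recover its output by Horner's rule.

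## 4 Optimality Guarantee for the Scalar Exchange Algorithm

Let $U$ be a Haar-distributed $n\times n$ unitary matrix, and identify $\mathbb C^n$ with $\mathbb R^{2n}$. Let $W$ be an independent $2n\times2n$ diagonal matrix with i.i.d. entries uniform on $[0,1]$. For $0<\xi\le n^{-10}$, define the real symmetric matrices
$$A=\tfrac14(2I+U+U^*),\qquad \Sigma=(1-\xi)A+\xi W.\tag{1}$$
The perturbation serves only to split the double eigenvalues of $A$. From now on, $n$ exceeds an absolute constant and $\ell=\log(1/\xi)$.

**Theorem 2.** *Let a randomized algorithm make at most $q$ adaptive queries to the matrix $\Sigma$ in (1), where $1\le q\le n/20$. Suppose it also receives at most $s$ bits of advice, depending arbitrarily on $\Sigma$ and on its random choices. Let $v$ be its unit output, and let $\operatorname{err}(v)$ be the distance from $v$ to the nearest unit eigenvector of $\Sigma$. Then*
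$$\Pr[\operatorname{err}(v)\le1]\le2^sn^{11}\exp\Big(-\frac{cn}{q}\Big),\tag{2}$$
$$\Pr[\operatorname{err}(v)\le\xi]\le2^s\xi^{-2}\exp\Big(-\frac{cn\ell^2}{q+\ell}\Big).\tag{3}$$

To compare the two theorems, let $\mathcal C(n,\xi)$ be the class of $2n\times2n$ matrices $0\preceq\Sigma\preceq I$ whose consecutive eigenvalues differ by at least $\xi^3$ and which satisfy
$$\phi_{k+b}-\phi_k\ge\frac b{8n}\qquad\text{whenever }b\ge12\log n\text{ and }k+b\le2n.$$
For $K\le n$, let $q^\star(s,\varepsilon)$ be the least $q$ for which some $(q,Ks)$-protocol has accuracy $\varepsilon$ on every matrix in this class.

**Theorem 3.** *There are absolute constants $C_0,c_0>0$ such that, whenever $C_0\ell\log^2n\le s\le c_0K\ell$,*
$$q^\star(s,\xi)=\Theta\Big(\min\Big\{n,\ \frac{n\ell^2}{s}\Big\}\Big)\qquad\text{and}\qquad q^\star(s,1)=\Omega\Big(\frac ns\Big).$$

Thus, once $s\ge\ell^2$, the optimal product of queries per worker and bits per worker is $\Theta(n\ell^2)$. Three rounds attain it, and further rounds improve it by at most a constant factor.

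**Remark 1.** Take $\xi=n^{-10}$. Then Theorem 3 determines $q^\star(s,\varepsilon)$ within a factor $O(\log^2n)$ for every $\varepsilon\in[n^{-10},1]$. Accuracy $1$ asks only for $|\langle v_k,u_k\rangle|\ge1/2$.

**Remark 2.** In parallel deflation, worker 1 receives nothing. By (3) with $s=0$ and Lemma 5, any protocol with this property needs $q>n/20$ to reach accuracy $\xi$ on $\mathcal C(n,\xi)$. Reading the whole matrix takes only $2n$ queries. Algorithm 1, which lets later workers help earlier ones, needs $O(n\ell/K)$ queries when $K\ge12\log n$.

**Sketch of Proof.** After any sequence of queries, an algorithm knows the restriction $V$ of $U$ to a subspace. An accurate eigenvector in that subspace forces $(I-\bar zV)^{-1}$ to be large for some $z$ on the unit circle. We control this resolvent through the trace of its Hermitian part. Whatever the query, a suitable shift of that trace changes by a random factor $1+O(n^{-1/2})$, with negligible drift. Growth by $e^t$ in $q\ge t$ steps thus has probability $\exp(-\Omega(nt^2/q))$. Advice multiplies this probability by at most $2^{s+1}$. Appendix B gives the details.

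## 5 Conclusion

We determined how much computation a bit of communication saves in model-parallel PCA, in the worst case over a class of well-spaced spectra. The results assume access through matrix-vector products, shared randomness and exact local arithmetic. We have not run experiments, and we make no claim about mini-batches. Two questions remain open. The first is the trade-off when a broadcast is charged only once. The second is whether the traffic through worker 1 can be spread evenly at no extra cost.

## A Missing Proofs from Section 3

For a parameter $\beta\in(0,1]$ chosen below, set
$$\eta=\frac{\varepsilon\gamma}{20},\qquad\zeta=\frac{\eta}{10^7K^2dB},\qquad\rho=\frac{100K}\beta,\qquad\sigma=\frac{\eta^2}{\rho^2}.$$
The workers give up if $\|X\|_F^2>100dB$. They round the entries of $G_{j,r}$ to within $\sigma/(8B)$, and those of $a$ to within $\eta/(50\rho B\sqrt d)$. Each transmitted number then takes $O(L+\log(1/\beta))$ bits.

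Call a pair $(p,m)$ *adequate for $k$* if $|p(\lambda_k)|\ge\beta$ and there is a set $\mathcal I\ni k$ with $|\mathcal I|\le m$ such that $|p(\lambda_i)|\le\zeta|p(\lambda_k)|$ for all $i\notin\mathcal I$.

**Lemma 1.** *If the plan contains an adequate pair for every $k\le K$, then with probability at least $0.98$ all outputs have error at most $\varepsilon$.*

**Lemma 2.** *Let $0<h\le\pi/6$, $\psi\in[0,\pi]$ and $r\in\{1,2\}$. There is a polynomial in $\lambda=(1+\cos\phi)/2$, of degree $O(h^{-1}\log\frac1{h\zeta})$, that maps $[0,1]$ into $[0,1]$, is at least $1/2$ when $|\phi-\psi|\le rh$, and is at most $\zeta/2$ when $|\phi-\psi|\ge(r+1)h$.*

### A.1 Proof of Theorem 1

**Part (i).** Take $B=K$, $D=\lceil g^{-1}\log(1/\zeta)\rceil$ and $\beta=\gamma^D$. Since $\lambda_K\ge\gamma$, the single pair $(\lambda^D,K)$ is adequate for every $k\le K$, with $\mathcal I=\{1,\dots,K\}$. The protocol sends $O(K^2)$ numbers of $O(L^2/g)$ bits each, and Lemma 1 applies.

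**Part (ii).** We may assume $\Delta\ge\gamma$, since $\phi_{k+1}-\phi_k\ge2\gamma$ for $k\le K$. Set
$$J=\lceil6\pi/\Delta\rceil,\quad h=\pi/J,\quad\tau=\log(2400K),\quad B=\lceil8b+17\tau\rceil,\quad\beta=\tfrac12.$$
Then $\Delta/7\le h\le\Delta/6$. For $0\le j\le J$, let $p_j$ and $\tilde p_j$ be the polynomials of Lemma 2 with $\psi=jh$ and with $r=1$ and $r=2$ respectively. Their degrees are $O(L/\Delta)$.

Worker 1 draws an independent standard Gaussian vector $y$ and computes every $N_j=y^\top\tilde p_j(\Sigma)y$ from one Krylov sequence. It then scans $j=0,1,\dots,J$. Whenever $N_j\ge\frac12(100K)^{-2}$, it adds $(p_j,m_j)$ to the plan, with $m_j=\lceil4N_j+4\tau\rceil$. It stops before the first addition that would violate
$$m_j\le B,\qquad\sum_jm_j^2\le10^4K(b+\tau^2).\tag{4}$$
The claimed costs follow from (4). It remains to show that the plan contains adequate pairs.

Call $j$ *early* if $jh\le\phi_K+h$. Put
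$$\mathcal I_j=\{i:|\phi_i-jh|<2h\},\qquad\tilde{\mathcal I}_j=\{i:|\phi_i-jh|<3h\},\qquad n_j=|\tilde{\mathcal I}_j|.$$
For early $j$, all indices in $\tilde{\mathcal I}_j$ are less than $K+b$, because $\phi_{K+b}\ge\phi_K+6h$. The spacing hypothesis then gives $n_j\le b$. Each index belongs to at most six of these sets, so $\sum_{j\text{ early}}n_j\le12K$.

By [18], a $\chi^2_m$ variable is below $m/2-2\tau$ with probability at most $e^{-\tau}$, and above $2m+3\tau$ with probability at most $e^{-\tau}$. Combine this with Markov's inequality and the bound $\Pr[|\mathcal N(0,1)|<x]\le x$. With probability at least $0.97$, the following all hold:

- $\|y\|^2\le100d$;
- $|\langle y,u_k\rangle|\ge1/(100K)$ for all $k\le K$;
- $|\mathcal I_j|/4-\tau\le N_j\le2n_j+3\tau+1$ for all early $j$ with $n_j>0$.

On this event, an early $j$ with $n_j=0$ has $N_j\le50d\zeta$ and is skipped. The other early indices number at most $12K$ and satisfy $|\mathcal I_j|\le m_j\le8n_j+17\tau$. Their total $\sum m_j^2$ is at most $1536Kb+6936K\tau^2$. Hence the scan passes all early indices without violating (4).

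For $k\le K$, choose $j$ with $|\phi_k-jh|\le h/2$. This $j$ is early, and $N_j\ge\frac12\langle y,u_k\rangle^2$, so it is in the plan. The pair $(p_j,m_j)$ is adequate for $k$, with $\mathcal I=\mathcal I_j$. Lemma 1 completes the proof. ∎

### A.2 Proof of Lemma 1

With probability at least $0.99$ we have $\|X\|_F\le10\sqrt{dB}$. Write $Y_j=p_j(\Sigma)X_j$. Since $\|\hat G_{j,r}-G_{j,r}\|\le\sigma/8$, every vector $a$ satisfies
$$\tfrac12\sigma\|a\|^2\le a^\top M_j(\theta)a-\|(\Sigma-\theta)Y_ja\|^2+9\eta^2\|Y_ja\|^2\le\tfrac32\sigma\|a\|^2.\tag{5}$$

*Accepted values are accurate.* If $a$ is a unit vector with $a^\top M_j(\theta)a<0$, then (5) gives
$$\|(\Sigma-\theta)Y_ja\|\le3\eta\|Y_ja\|,\qquad\|Y_ja\|\ge\frac1{5\rho}.\tag{6}$$
In particular, $\theta$ is within $3\eta$ of an eigenvalue.

*Every target is detected.* Let $(p_j,m_j)$ be adequate for $k$, with set $\mathcal I$. The vectors $f_i=X_j^\top u_i$ are independent standard Gaussians in $\mathbb R^{m_j}$. Choose a unit vector $e$ orthogonal to $\{f_i:i\in\mathcal I\setminus\{k\}\}$, as a function of those vectors. Then $\langle f_k,e\rangle$ is standard normal. With probability at least $0.99$, its absolute value is at least $1/(100K)$ for all $k\le K$.

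The vector $a_0=e/(p_j(\lambda_k)\langle f_k,e\rangle)$ then satisfies
$$\|a_0\|\le\rho,\qquad\|Y_ja_0-u_k\|\le100K\zeta\|X\|\le\eta.$$
For a grid point $\theta$ within $\eta$ of $\lambda_k$, (5) gives
$$a_0^\top M_j(\theta)a_0\le4\eta^2-9\eta^2(1-\eta)^2+\tfrac32\eta^2<0.$$
So $\theta$ is accepted.

*The assignment is correct.* The two facts above give $|\theta_1-\lambda_1|\le3\eta$. Suppose $|\theta_k-\lambda_k|\le3\eta$ with $k<K$. Since $6\eta<\gamma/2$, the threshold $\theta_k-\gamma/2$ separates the accepted values near $\lambda_1,\dots,\lambda_k$ from all other accepted values. Thus $|\theta_{k+1}-\lambda_{k+1}|\le3\eta$.

By (6), the angle between $Y_ja$ and the line through $u_k$ has sine at most $3\eta/(\gamma-3\eta)\le\varepsilon/5$. Rounding $a$ moves $Y_ja$ by at most $\eta/(5\rho)$, and so moves its normalization by at most $2\eta$. The final error is at most $\sqrt2\,\varepsilon/5+2\eta\le\varepsilon$. ∎

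### A.3 Proof of Lemma 2

Let $T_D$ be the Chebyshev polynomial of degree $D$. The function $T_D(\cos(\phi/2)/\cos(h/4))^2$ is a nonnegative even trigonometric polynomial of degree $D$. It is at most $1$ for $h/2\le|\phi|\le\pi$, and at least $\frac14e^{cDh}$ for $|\phi|\le h/4$. Normalize it to have integral one. For $D=O(h^{-1}\log\frac1{h\zeta})$, its mass outside $[-h/2,h/2]$ is at most $\zeta/2$.

Convolve it on the circle with the indicator of $\{\phi\in[-\pi,\pi]:\big||\phi|-\psi\big|\le(r+\frac12)h\}$. The result is an even trigonometric polynomial, hence a polynomial in $\lambda$, and it has the stated bounds. ∎

## B Missing Proofs from Section 4

We use two published results.

**Fact 1** ([19], applied to the circular unitary ensemble)**.** The number $m$ of eigenvalues of an $N\times N$ Haar unitary in a set of normalized arc length $\mu$ is distributed as a sum of independent Bernoulli variables with total mean $N\mu$. In particular, $\mathbb E\,2^m\le e^{N\mu}$.

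**Fact 2** (Minami's estimate, in the form of [20])**.** Add to a fixed symmetric $d\times d$ matrix a diagonal matrix whose entries are i.i.d. with compact support and density at most $\varrho$. The probability that a given interval of length $x$ contains at least two eigenvalues is at most $C(\varrho dx)^2$.

Consider a deterministic algorithm that makes $Q$ adaptive queries to $U$ or $U^*$, where $1\le Q\le n/4$. After $i$ queries it knows $U$ on a complex subspace $\mathcal D_i$. Let $P_i$ and $\tilde P_i$ be the orthogonal projections onto $\mathcal D_i^\perp$ and $(U\mathcal D_i)^\perp$.

We may assume that each query to $U$ is a unit vector in $\operatorname{ran}P_i$, and each query to $U^*$ is a unit vector in $\operatorname{ran}\tilde P_i$. Indeed, known components can be subtracted, and redundant queries can be replaced by fresh ones. Then $\dim\mathcal D_i=i$.

Given the first $i$ answers, $U:\operatorname{ran}P_i\to\operatorname{ran}\tilde P_i$ is a Haar isometry. This follows by induction. The next query is determined by the past, and conditioning a Haar isometry on the image or preimage of a fixed vector leaves it Haar on the orthogonal complement.

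For a fixed $z$ with $|z|=1$, define
$$V_i=U(I-P_i),\qquad R_i(z)=(I-\bar zV_i)^{-1},\qquad H_i(z)=R_i(z)+R_i(z)^*-I.$$
The inverse exists almost surely, since $V_ix=zx$ forces $x\in\mathcal D_i$ and $Ux=zx$.

**Lemma 3.** *For fixed $z$ and $t\ge1$, with probability at least $1-2\exp\big(-\frac{nt^2}{60(Q+t)}\big)$,*
$$\|H_Q(z)\|\le Qe^{13+t}\qquad\text{and}\qquad\|R_Q(z)\|\le Q^2e^{14+2t}.$$

**Lemma 4.** *Fix $z$, and let $E_z$ be the spectral projection of $U$ for the eigenvalues within distance $n^{-4}$ of $z$. The algorithm's unit output $v$ satisfies $\Pr[\|E_zv\|\ge1/8]\le5e^{-cn/Q}$.*

**Lemma 5.** *The matrix $\Sigma$ in (1) lies in $\mathcal C(n,\xi)$ with probability $1-O(1/n)$.*

### B.1 Proof of Theorem 2

Condition on $W$ and on the algorithm's randomness. We take a union bound over the fewer than $2^{s+1}$ advice strings. Each fixed string defines a deterministic algorithm, which we cut off after $q$ queries and give an arbitrary output if it produces none.

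A product with $\Sigma$ can be simulated by one query to $U$ and one to $U^*$. We append two further queries so that $v,Uv\in\mathcal D_Q$, where $Q=2q+2\le n/4$.

For $\lambda\in[0,1]$, choose $z$ on the unit circle with $\lambda=\frac14(2+z+\bar z)$. Then
$$4(A-\lambda)=U^*(U-z)(U-\bar z).\tag{7}$$
Note also that $\|\Sigma-A\|\le\xi$.

*Proof of (2).* Suppose $\|v-u\|\le1$ for a unit eigenvector $u$ of $\Sigma$. Some $\lambda\in n^{-10}\mathbb Z\cap[0,1]$ satisfies $\|(A-\lambda)u\|\le2n^{-10}$. By (7), the component of $u$ orthogonal to the ranges of $E_z$ and $E_{\bar z}$ has norm at most $8n^{-2}\le1/4$. Since $|v^*u|\ge1/2$, one of $\|E_zv\|$ and $\|E_{\bar z}v\|$ is at least $1/8$. Apply Lemma 4 to the at most $2(n^{10}+1)$ points $z,\bar z$.

*Proof of (3).* If $\operatorname{err}(v)\le\xi$, then some $\lambda\in\xi\mathbb Z\cap[0,1]$ satisfies $\|(A-\lambda)v\|\le3\xi$. For $x\in\mathcal D_Q$ we have
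$$\|(U-z)x\|=\|(I-\bar zV_Q)x\|\ge\|x\|/\|R_Q(z)\|.$$
Both $v$ and $(U-\bar z)v$ lie in $\mathcal D_Q$, so (7) gives
$$\|R_Q(z)\|\,\|R_Q(\bar z)\|\ge\frac1{12\xi}.$$
If the conclusion of Lemma 3 holds at both points with $t=\ell/10$, this product is at most $e^{28}n^4\xi^{-2/5}\le e^{28}\xi^{-4/5}$. For large $n$ this is a contradiction. A union bound over at most $2(1/\xi+1)$ points proves (3). ∎

### B.2 Proof of Theorem 3

*Upper bound.* With $2n$ queries, each worker can read $\Sigma$ without communicating. Alternatively, apply Theorem 1(ii) with
$$\varepsilon=\xi,\qquad\gamma=\xi^3,\qquad b=\lfloor c_1s/\ell\rfloor,\qquad\Delta=\frac b{8n}.$$
Here $L=O(\ell)$. Taking $c_1$ small and then $C_0$ large ensures $12\log n\le b\le K$ and $S\le Ks$. The number of queries is $O(n\ell^2/s)$.

*Lower bounds.* Run a $(q,Ks)$-protocol on the matrix in (1). We may assume $q\le n/20$, and we put $q'=\max\{q,1\}$. By Lemma 5, the protocol succeeds with probability at least $0.6$. In every run, at least half of the inboxes have length at most $2s$. Hence some fixed worker succeeds with such an inbox with probability at least $0.3$.

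Treat that worker's inbox as advice. For accuracies $\xi$ and $1$ respectively, Theorem 2 gives
$$s+\ell\ge\frac{cn\ell^2}{q'+\ell}\qquad\text{and}\qquad s+\log n\ge\frac{cn}{q'}.$$
Since $\log n\le\ell\le s\le c_0n\ell$, taking $c_0$ small yields both claims for $q'$.

Finally, $q=0$ is impossible. The outputs would then be independent of $\Sigma$. The class is invariant under rotations, and a uniformly random $u_1$ has overlap at least $1/2$ with a fixed unit vector with probability at most $2/n$. So $q'=q$. ∎

### B.3 Proof of Lemma 3

Replacing $U$ by $\bar zU$, we may take $z=1$. We omit the index $i$ where possible.

**Identities.** We have $V^*V=I-P$ and $VV^*=I-\tilde P$. Expanding $(I-V)^*H(I-V)$ and $(I-V)H(I-V)^*$ gives
$$H=R^*PR=R\tilde PR^*\succeq0.\tag{8}$$
Moreover $VP=0$ and $V^*\tilde P=0$, so
$$RP=P,\qquad R^*\tilde P=\tilde P,\qquad PHP=P,\qquad\tilde PH\tilde P=\tilde P.\tag{9}$$
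Define the potential
$$Z_i=\operatorname{tr}H_i-n+Q+1,\qquad\text{so that }Z_0=Q+1.$$
The norm of a positive semidefinite block matrix is at most the sum of the norms of its two diagonal blocks. The block on $\operatorname{ran}P_i$ is the identity, and the other block has trace $\operatorname{tr}H_i-(n-i)$. Therefore
$$\|H_i\|\le1+\operatorname{tr}H_i-(n-i)\le Z_i.\tag{10}$$

**One query.** Replacing $U$ by $U^*$ exchanges $P$ with $\tilde P$ and $R$ with $R^*$, and leaves $H$ unchanged. It thus suffices to treat a query $x\in\operatorname{ran}P$ to $U$. The answer $w$ is uniform on the unit sphere of $\operatorname{ran}\tilde P$. The complex dimension $N=n-i$ of this space satisfies $N-2\ge n/2$.

Let primes denote updated quantities. Since $V'=V+wx^*$, the Sherman–Morrison formula gives
$$R'=R+\frac{Rwx^*R}{1-\alpha},\qquad\alpha=x^*Rw.\tag{11}$$
By (9), $R^*x=(H+I-R)x=Hx$ and $x^*Hx=1$. Put $a=\tilde PR^*x$ and $f=\tilde PR^*Hx/Z$. Taking traces in (11),
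$$\frac{Z'}Z=1+2\operatorname{Re}\frac{f^*w}{1-\alpha},\qquad\alpha=a^*w.$$
By (8) and (10),
$$\|a\|^2=x^*Hx=1,\qquad\|f\|^2=x^*H^3x/Z^2\le1.$$
These bounds hold for every choice of query.

**Moments.** Let $\omega=2\operatorname{Re}f^*w$, so that $|\omega|\le2$. Fix a complex two-dimensional subspace of $\operatorname{ran}\tilde P$ containing $a$ and $f$, and let $r$ be the norm of the projection of $w$ onto it. Then
$$\frac{Z'}Z\le1+\omega+\frac{2r^2}{1-r}\le\frac{1+\omega+5r^2}{1-r^2}\le e^\omega(1-r^2)^{-6}.$$
Let $0<p\le n/48$. A coordinate of a uniform point on the sphere in $\mathbb R^{2N}$ is sub-Gaussian with variance proxy $1/(2N)$. Hence $\mathbb E\,e^{2p\omega}\le e^{4p^2/N}$. Also $1-r^2\sim\mathrm{Beta}(N-2,2)$ and $12p\le(N-2)/2$, so
$$\mathbb E(1-r^2)^{-12p}=\frac{(N-1)(N-2)}{(N-1-12p)(N-2-12p)}\le e^{96p/n}.$$
By Cauchy–Schwarz, conditionally on the past,
$$\mathbb E(Z'/Z)^p\le e^{(4p^2+48p)/n}.$$
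Thus $Z_i^pe^{-i(4p^2+48p)/n}$ is a nonnegative supermartingale. Its maximal inequality and $Q\le n/4$ give
$$\Pr\Big[\max_{i\le Q}Z_i>(Q+1)e^{12+t}\Big]\le e^{-pt+4p^2Q/n}\le\exp\Big(-\frac{nt^2}{60(Q+t)}\Big),$$
where we chose $p=nt/(48(Q+t))$. Outside this event, $\|H_i\|\le Qe^{13+t}$ for all $i\le Q$.

**The full resolvent.** By (8), $\|Rw\|^2\le\|H\|$. Also $\|R^*x\|^2=x^*H^2x\le\|H\|$. So (11) gives $\|R'-R\|\le\|H\|/|1-\alpha|$. Moreover,
$$\Pr\big[|1-\alpha|\le\tfrac12e^{-t}\big]\le\Pr\big[1-|\alpha|^2\le e^{-t}\big]=e^{-t(N-1)}.$$
The probability that this happens at some step is at most $Qe^{-tn/2}\le e^{-tn/4}$, which is smaller than the preceding tail bound. Outside both events,
$$\|R_Q\|\le1+2e^tQ\cdot Qe^{13+t}\le Q^2e^{14+2t}.\qquad∎$$

### B.4 Proof of Lemma 4

Take $z=1$ and condition on all $Q$ answers. By Lemma 3 with $t=1$, except with probability $2e^{-cn/Q}$ we have $\|H\|\le CQ$ and $\|R\|\le CQ^2$.

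By (8) and (9), $PR$ maps $\operatorname{ran}\tilde P$ isometrically onto $\operatorname{ran}P$. This map is determined by the answers. Hence $\hat U=UPR$, restricted to $\operatorname{ran}\tilde P$, is conditionally a Haar unitary of size $N=n-Q$. Let $F$ be its spectral projection for the eigenvalues within $1/n$ of $1$. Put $a=\tilde PR^*v$, so that $\|a\|^2=v^*Hv\le CQ$.

Let $u\in\operatorname{ran}E_1$ be a unit vector. Set $e=(I-U)u$ and $w=UPu\in\operatorname{ran}\tilde P$. Then $\|e\|\le n^{-4}$, $\|w\|\le1$ and $(I-V)u=w+e$. It follows that
$$u=Rw+Re,\qquad w-\hat Uw=UPRe.$$
The second identity gives $\|w-Fw\|\le n^{-3}\|R\|$. The first then gives
$$|v^*u|\le\|Fa\|+(n\|a\|+1)n^{-4}\|R\|=\|Fa\|+O(n^{-1/2}).$$
So $\|E_1v\|\ge1/8$ implies $\|Fa\|\ge1/16$. In that case $a\ne0$, and the ratio $Y=\|Fa\|^2/\|a\|^2$ is at least $c/Q$.

Given its rank $m$, the projection $F$ is uniformly distributed. Thus $Y$ has the law of $\Gamma_m/\Gamma_N$, where $\Gamma_j$ denotes the $j$th partial sum of independent standard exponential variables. This ratio is independent of $\Gamma_N$, so Jensen's inequality gives
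$$\mathbb E[e^{NY/2}\mid m]\le\mathbb E\,e^{\Gamma_m/2}=2^m.$$
By Fact 1, $\mathbb E\,2^m\le e$. Markov's inequality now gives $\Pr[Y\ge c/Q]\le e^{1-cN/(2Q)}$. Adding the two failure probabilities proves the lemma. ∎

### B.5 Proof of Lemma 5

Clearly $0\preceq\Sigma\preceq I$. Condition on $U$ and apply Fact 2 with $\varrho=1/\xi$ to the $O(\xi^{-3})$ intervals $[j\xi^3,(j+2)\xi^3]$ that meet $[0,1]$. A gap smaller than $\xi^3$ has probability $O(n^2\xi)$.

Each eigenvalue $e^{i\theta}$ of $U$, with $|\theta|\le\pi$, contributes the angle $|\theta|$ twice to $A$. For angles in $[0,\pi]$ we have $|\lambda-\lambda'|\ge(\phi-\phi')^2/\pi^2$. By Weyl's inequality, corresponding angles of $A$ and $\Sigma$ therefore differ by at most $\pi n^{-5}$.

Suppose $\phi_{k+b}-\phi_k<b/(8n)$ for some $b\ge12\log n$. Then, for some integer $0\le j\le\pi n$, at least $b/2$ eigenvalues of $U$ satisfy
$$|\theta|\in\Big[\frac jn,\ \frac jn+\frac b{2n}\Big].$$
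By Fact 1, this has probability at most $2^{-b/2}e^{b/(2\pi)}\le e^{-b/6}$. Summing over $j$ and over $b\ge12\log n$ gives $O(1/n)$. ∎
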